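# The Price of Precision in Feedforward Networks: $z$ Neurons with $k$ Levels Can Be Worth $\Theta(z\sqrt k)$ Binary Neurons

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An analog neuron whose output is rounded to $k$ levels is a threshold element with $k-1$ thresholds. The worst-case cost of lowering this precision is determined, up to a constant factor, for feedforward networks with unrestricted depth and real weights. Replacing $z$ such neurons takes $\Theta(z\sqrt k)$ binary neurons, or $\Theta(z\min(\sqrt k,k/m))$ neurons with $m\le k$ levels. The lower bound holds for an explicit function of $2z$ integers with polynomially many bits, even if errors of one level are tolerated. It also holds for Boolean inputs, if there are exponentially many of them and they are not counted as neurons. Exact simulation of $z$ rounded sigmoid neurons, on inputs with polynomially many bits, takes $\Omega(z\sqrt{k/\log k})$ binary neurons. Finally, for almost all thresholds and $k\ge400$, a sufficiently accurate simulation on real inputs takes $\Omega(z\sqrt k)$ neurons even if these have unlimited precision and use any fixed finite set of o-minimal output functions, such as the step, sigmoid and rectifier. Counting parameters gives no more than order $\sqrt{zk}$.

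## 1 INTRODUCTION

An analog neuron applies an increasing output function to a weighted sum of its inputs. Obradovic and Parberry (1990) observed that rounding the result to $k$ levels produces a *$k$-ary neuron*, which reports how many of $k-1$ thresholds the sum has reached. They simulated $k$-ary networks of size $z$ by unit-weight binary networks of size $O(z^4k^4\log^3(zk))$, and suggested that the hardware saved by using $k$ levels can be significant. They also proved that for $k>3$ no one set of thresholds serves for all single neurons. Two questions remain. How large can the saving be? And does the choice of thresholds still matter when the whole network may be redesigned?

With unrestricted weights, a classical construction replaces one $k$-ary neuron by $O(\sqrt k)$ binary ones. The difficulty is to show that many neurons cannot share this cost. A network of $s$ neurons has about $s^2$ weights, so about $\sqrt{zk}$ neurons have room for all of the thresholds. Counting arguments, such as that of Lupanov (1973), therefore stop at $\sqrt{zk}$, which is less than $z$ when $z>k$. Arguments which treat the network as a linear decision tree stop at $O(z\log k)$, the cost of binary search. Moreover, sharing is possible in other models: a Boolean circuit can evaluate many copies of a hardest function for about the price of one (Uhlig, 1974).

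We will show that in the worst case sharing saves only a constant factor. In Section 4 we prove this for $z$ identical, explicit neurons whose inputs have polynomially many bits. In Section 5 we pass to exponentially many Boolean inputs. In Section 6 we treat real inputs and almost all thresholds, and allow the simulating neurons unlimited precision.

Earlier separations between analog and binary networks (Maass, Schnitger & Sontag, 1991; DasGupta & Schnitger, 1996) concern a constant number of unrounded neurons as the number of inputs grows. The reader is referred to (Li et al., 2026) for recent bounds on sigmoid networks.

Our proofs use the fact that on any one input, a network consults its weights through a single matrix-vector product. Roughly, an $s\times s$ matrix offers only $(O(s/z))^{2z}$ ways of retrieving $z$ stored numbers at once, whereas about $k^z$ are required. We make this precise by counting products of degree $z$. That device is due to Shoup and Smolensky (1997) and was developed by Raz (2010), in both cases for arithmetic circuits.

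## 2 THE NETWORK MODEL

Let $\mathbf Z_k=\{0,\dots,k-1\}$. A *network* has real inputs and a sequence of neurons. The *excitation* of a neuron is a linear combination, with arbitrary real weights, of the inputs and the states of earlier neurons. A *$k$-ary neuron* has at most $k-1$ real thresholds, and its *state* is the number of them which do not exceed its excitation. The network *accepts* if the last state is positive. Its *size* is the number of neurons, inputs excluded. A network with cycles which runs on a fixed schedule can be unrolled, so our lower bounds apply to the product of its size and running time.

Until Section 6 we assume that $k\ge4$ and $2\le m\le k$. Define

$$\rho(k,m)=\min(\sqrt k,\;k/m).$$

A $k$-ary neuron is said to be *$m$-generated* if there are reals $\tau_0,\dots,\tau_{m-1}$, which may depend on the neuron, such that each of its thresholds has the form

$$\tau_0+c_1\tau_1+\dots+c_{m-1}\tau_{m-1},\qquad c_1,\dots,c_{m-1}\in\mathbf Z_k .$$

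Every $m$-ary neuron is $m$-generated. Every $k$-ary neuron with equally spaced thresholds, such as a rounded and clipped rectifier, is 2-generated.

Suppose that $h_{i,1}\le\dots\le h_{i,k-1}$ for $1\le i\le z$. The *comparison function* $f_h$ has arguments $x\in\mathbf R^z$ and $J=(j_1,\dots,j_z)\in\{1,\dots,k-1\}^z$, and is defined by

$$f_h(x,J)=1\quad\text{iff}\quad x_i\ge h_{i,j_i}\text{ for all }i.$$

It is computed by a network of size $2z+1$. First, $z$ $k$-ary neurons find the level of each $x_i$ among its thresholds. Then $z$ binary neurons compare these levels with the $j_i$, and one more takes the conjunction.

## 3 AN UPPER BOUND

The following is an instance of the telescoping technique of threshold logic (see, for example, Siu, Roychowdhury & Kailath, 1991).

**Theorem 3.1 :** For every $k$-ary network of size $z$ there is an $m$-ary network of size $O(z\rho(k,m))$, and at most twice the depth, which accepts the same inputs.

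**Proof:** The last neuron needs only its lowest threshold. For each of the others it suffices to express its state $j$ as a linear combination of new states, since later neurons can absorb that combination into their weights. Suppose that the neuron has excitation $S$ and thresholds $h_1\le\dots\le h_{k-1}$. (If it has fewer, use a smaller $k$.) Dividing the thresholds among $\lceil (k-1)/(m-1)\rceil$ neurons and adding their states gives the bound $O(k/m)$.

For the other bound, let $b=\lceil\sqrt k\rceil$, $n=\lceil k/b\rceil-1$, and $c_l=\min(lb,k-b)$ for $0\le l\le n$. For $1\le l\le n$, let the binary neuron $\alpha_l$ test whether $S\ge h_{c_l}$. Then $c=\sum_l(c_l-c_{l-1})\alpha_l$ is the largest $c_l$ which is at most $j$, and $j-c<b$. For $1\le t<b$, let $\beta_t$ test whether

$$S\ge h_t+\sum_{l=1}^n\alpha_l\,(h_{c_l+t}-h_{c_{l-1}+t}).$$

The right-hand side equals $h_{c+t}$, so $j=c+\sum_t\beta_t$. Fewer than $2\sqrt k$ binary neurons have been used. $\square$

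## 4 LOWER BOUNDS FOR EXPLICIT THRESHOLDS

For fixed $J$, the comparison function accepts an orthant. We first show that any network which approximates it must produce a point near the corner of that orthant, as a linear image of a short integer vector.

**Lemma 4.1 :** Let $M$ be a network of $s$ $m$-generated neurons with inputs $(x,J)\in\mathbf R^z\times\mathbf Z_k^z$, and let $d=s+z(m+1)$. There are linear maps $\Lambda_G:\mathbf R^d\to\mathbf R^z$, one for each set $G$ of $z$ neurons, with the following property.

Fix $J$, reals $a_i$ and $w_i>0$ for $1\le i\le z$, and numbers $\eta,\delta$ with

$$0<\eta\le1,\qquad 0<\delta<\frac{\eta\min_i w_i}{3zk^s}.$$

Write $\xi_i=(x_i-a_i)/w_i$, and let $Q$ be the box on which $-2\le\xi_i\le4z$ for all $i$. Suppose that for $x\in Q\cap\delta\mathbf Z^z$, $M$ accepts if every $\xi_i\ge1$, and rejects if some $\xi_i<0$. Then there exist $G$ and $u\in\mathbf Z_k^d$ such that the point $x=\Lambda_Gu$ satisfies $-\eta\le\xi_i\le3z$ for all $i$.

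**Proof:** We begin with an observation. A convex set which fills more than a fraction $\delta\sum_i1/L_i$ of a box with sides $L_i$ contains a point of the grid $\delta\mathbf Z^z$. To see this, take a uniformly random point of the box and round its coordinates down one at a time. A line meets the set in an interval, so the $i$th rounding moves the point out of the set with probability at most $\delta/L_i$.

Some vector of states $v\in\mathbf Z_k^s$ occurs on at least a fraction $k^{-s}$ of the box on which $1\le\xi_i\le2$ for all $i$. Let $P$ be the set of all $x\in\mathbf R^z$ which produce $v$, and let $P_0$ be its intersection with that box. When $v$ is substituted for the states, each excitation becomes an affine function of $x$, and $P$ is defined by confining each of these functions to an interval. Thus $P$ is convex, and its closure $\bar P$ is defined by the corresponding weak inequalities. Since $P_0$ contains a grid point, $M$ accepts throughout $P$.

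We claim that $\xi_i\ge-\eta$ on $\bar P\cap Q$. If $x\in\bar P\cap Q$ violates this, then the convex set $(1-\eta/3)x+(\eta/3)P_0$ lies in $P\cap Q$, and on it

$$\xi_i<-\eta(1-\eta/3)+2\eta/3\le0.$$

This set fills at least a fraction $k^{-s}$ of a box with sides $\eta w_1/3,\dots,\eta w_z/3$. It therefore contains a grid point, which $M$ must reject. This contradiction proves the claim.

Let $x^*$ be a vertex of the polytope $\bar P\cap Q$ which minimizes $\sum_i\xi_i$. The minimum is at most $2z$, so $-\eta\le\xi_i\le3z$ at $x^*$. In particular, $x^*$ is interior to $Q$. Hence $z$ inequalities of $\bar P$ with linearly independent normals are tight at $x^*$, and they belong to a set $G$ of $z$ distinct neurons.

Each of these equations says that an excitation, which is linear in $(x^*,J,v)$, equals a threshold, which is linear in its coefficient list $(1,c_1,\dots,c_{m-1})$. Let $u$ consist of $v$, $J$ and these $z$ lists. Solving the equations gives $x^*=\Lambda_Gu$, where $\Lambda_G$ depends only on $M$ and $G$. For sets $G$ with dependent normals, put $\Lambda_G=0$. $\square$

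The lemma will be used twice in the same way. We may assume that $s\le zk$, since otherwise there is nothing to prove, and so $d\le3zk$. We choose a set $I$ of $r$ levels and apply the lemma to every $J\in I^z$, obtaining vectors $u_J$. Some class $\mathcal J$ of at least $r^z/\binom sz$ tuples has a common $G$. We will show that

$$|\mathcal J|\le\binom{2d+z-1}{z}.\tag{1}$$

Let $\sigma=s/z$. Since $\binom Nz\le(eN/z)^z$, inequality (1) implies that

$$r\le e^2\sigma(2\sigma+2m+3)\le41\,\sigma\max(\sigma,m),$$

and therefore

$$s\ge z\rho(r,m)/41.\tag{2}$$

Our first application is to the logarithmic output function, with thresholds $h_{i,j}=B^j$. The hypothesis below is met by any network which computes $f_h$, even if it first misjudges each level by one.

**Theorem 4.2 :** Let $B=(3zk)^{7zk}$, and let $M$ be a network of $m$-generated neurons. Suppose that for all $J\in\{2,\dots,k-2\}^z$ and all integers $|x_i|\le B^k$, $M$ accepts if $x_i\ge B^{j_i+1}$ for every $i$, and rejects if $x_i<B^{j_i-1}$ for some $i$. Then $M$ has size $\Omega(z\rho(k,m))$.

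**Proof:** Let $r=\lfloor(k-1)/3\rfloor$ and $I=\{2,5,\dots,3r-1\}$. Apply Lemma 4.1 with

$$a_i=B^{j_i-1},\qquad w_i=B^{j_i+1}-B^{j_i-1},\qquad\eta=1/(2B^2),\qquad\delta=1.$$

This is permitted because $\eta w_i\ge B/4>3zk^s$ and $Q\subseteq[-B^k,B^k]^z$. For $J\in\mathcal J$ we obtain

$$B^{j_i-1}/2\le(\Lambda_Gu_J)_i\le4zB^{j_i+1}.\tag{3}$$

Fix $J\in\mathcal J$ and $i$. We claim that $u_J$ is not in the span of those $u_{J'}$, $J'\in\mathcal J$, with $j_i'<j_i$. Otherwise, by Cramer's rule, it is a combination of at most $d$ of them, with coefficients of magnitude at most $d!\,k^d$. Each of them has $j'_i\le j_i-3$, and $d\cdot d!\,k^d\le(dk)^d\le(3zk)^{6zk}$. Thus

$$(\Lambda_Gu_J)_i\le(3zk)^{6zk}\cdot4zB^{j_i-2}<B^{j_i-1}/2,$$

which contradicts (3).

There is consequently a linear form on $\mathbf R^d$ which vanishes at all of those $u_{J'}$ but not at $u_J$. Let $p_J$ be the product of these forms over $1\le i\le z$. Then $p_J(u_J)\ne0$, and $p_J(u_{J'})=0$ unless $j'_i\ge j_i$ for all $i$. In lexicographic order the matrix $(p_J(u_{J'}))$ is triangular with nonzero diagonal, so the $p_J$ are linearly independent. (Compare the treatment of zero-patterns by Rónyai, Babai & Ganapathy, 2001.) They are homogeneous of degree $z$ in $d$ variables, so $|\mathcal J|\le\binom{d+z-1}{z}$. This proves (1), and hence (2). $\square$

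Theorems 3.1 and 4.2 match, and the $2z$ inputs need only $O(zk^2\log(zk))$ bits each. Note that $\rho(k,m)=\sqrt k$ for all $m\le\sqrt k$. In the worst case, then, discarding half of the bits of each neuron costs as much as discarding all but one.

The standard sigmoid is almost as expensive. When $(1+e^{-x})^{-1}$ is rounded to the nearest multiple of $1/(k-1)$, its thresholds are

$$h_j=\ln\frac{2j-1}{2k-2j-1},\qquad1\le j<k.$$

**Theorem 4.3 :** Let $h_{i,j}=h_j$ be the sigmoid thresholds. There is an integer $L=O(z^2k^3\log k)$ such that every network of $m$-generated neurons which computes $f_h$ for all $J$ and all $x\in2^{-L}\mathbf Z^z\cap[-k,k]^z$ has size $\Omega(z\rho(k/\log k,m))$.

**Proof:** Let $I$ be the set of $j<k$ for which $2j-1$ is a prime greater than $k-1$. By Chebyshev's estimates, $r=|I|=\Omega(k/\log k)$. Let $H=36z^2k^3$.

Suppose that the integers $n_j$, $j\in I$, are not all zero, and that $\sum|n_j|\le H$. Then $\sum n_jh_j=\ln(\alpha/\beta)$ for positive integers $\alpha,\beta\le(2k)^H$. The numerators $2j-1$ are distinct primes which exceed all of the denominators $2k-2j-1$, so $\alpha\ne\beta$. Hence

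$$\Big|\sum_{j\in I}n_jh_j\Big|\ge(2k)^{-H}.\tag{4}$$

Let $\varepsilon=(2k)^{-H}/(4zH)$, and let $L$ be least such that $2^{-L}<\varepsilon/(3zk^{zk})$. Apply Lemma 4.1 with $a_i=h_{j_i}$, $w_i=\varepsilon$, $\eta=1$ and $\delta=2^{-L}$. Here $Q\subseteq[-k,k]^z$, since $|h_j|<\ln 2k$. For $J\in\mathcal J$ we obtain

$$|(\Lambda_Gu_J)_i-h_{j_i}|\le3z\varepsilon.\tag{5}$$

Let $\chi_J$ be the zero-one matrix with ones in the positions $(i,j_i)$. Suppose that $2d$ members of $\mathcal J$ have linearly independent matrices $\chi_J$. We use Siegel's pigeonhole argument. With $C=2dk$, there are $(C+1)^{2d}$ combinations of their vectors $u_J$ with coefficients in $\{0,\dots,C\}$, and these take at most $(C^2+1)^d$ values. Two of them coincide. Thus $\sum_Jn_Ju_J=0$ for integers $n_J$, not all zero, with $\sum|n_J|\le2dC\le H$.

Applying $\Lambda_G$ and (5), we find that for every $i$,

$$\Big|\sum_Jn_Jh_{j_i}\Big|\le3z\varepsilon H<(2k)^{-H}.$$

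But some row $i$ of $\sum_Jn_J\chi_J$ is nonzero, and for that row this contradicts (4).

The $\chi_J$, $J\in\mathcal J$, therefore span a space of dimension less than $2d$. The polynomials $\prod_iX_{i,j_i}$, $J\in\mathcal J$, are linearly independent on that space, since each is one at its own $\chi_J$ and zero at the others. They are homogeneous of degree $z$, which proves (1), and hence (2). $\square$

A neuron with equally spaced thresholds can be replaced by $O(\log k)$ binary neurons, using successive approximation. In contrast, rounded sigmoids cost $k^{1/2-o(1)}$ binary neurons apiece, however many are simulated together. They cost as many rounded rectifiers with $k$ levels.

## 5 BOOLEAN INPUTS

An integer can be presented as the number of ones in a block of Boolean inputs. The simulating network may then weight each bit separately. We show that this does not help when the blocks are long enough.

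**Theorem 5.1 :** For all $z$ and $k$ there is a Boolean function of $2^{(zk)^{O(1)}}$ variables which is computed by a $k$-ary network of size $2z+1$, and for which every network of $m$-generated neurons has size $\Omega(z\rho(k,m))$.

**Proof:** Take the comparison function with $h_{i,j}=B^j$, and translate its $n=2z$ arguments so that the ranges in Theorem 4.2 lie in $\{0,\dots,L\}$, where $L=2B^k$. Let $T$ be an integer to be chosen, and let $N=zkT+1$. Give each argument a block of $N$ groups of $L$ Boolean variables. In the network of Section 2, replace the argument by the number of ones in its block minus $N-1$. This defines the Boolean function. Suppose that $M$ computes it with $s\le zk$ neurons.

For a neuron $g$ and $1\le l\le N$, let $D_{g,l}$ be the largest difference between the weights into $g$ from two variables in the $l$th group of the same block. For each $g$, mark $T$ indices $l$ with the largest values of $D_{g,l}$. Some index $l^*$ is never marked.

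In every group whose index is not $l^*$, independently choose a uniformly random variable, set it to one, and set the others to zero. Let $S_g$ be the total contribution of these groups to the excitation of $g$. The arguments $t\in\{0,\dots,L\}^n$ are now presented by setting exactly the first $t_i$ variables of group $l^*$ in block $i$ to one.

Construct a network $M'$ with inputs $t$ as follows. Give $t_i$ the weights of the first variable of group $l^*$ in block $i$, retain the weights between neurons, and subtract $S_g$ from the thresholds of $g$. The neurons remain $m$-generated.

Fix $g$, and let $D=D_{g,l^*}$. Given $t$ and the earlier states, the excitation of $g$ in $M$ is within $nLD$ of $S_g$ plus its excitation in $M'$. If $D=0$, the two neurons always agree. If $D>0$, they always agree provided that $S_g$ avoids a fixed collection of at most $(L+1)^nk^s$ intervals of length $2nLD$.

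For each of the $T$ indices marked by $g$, select a group with that index and two of its variables whose weights differ by at least $D$. The random choice falls in such a pair with probability $2/L$. By Chebyshev's inequality, it does so for at least $T/L$ pairs, except with probability $O(L/T)$. Condition on everything but the choices within those pairs.

Erdős (1945) showed that a sum of $q$ independent variables, each uniform on two values at least $D$ apart, lies in a given interval of length less than $D$ with probability $O(q^{-1/2})$. Each forbidden interval thus has probability $O(nL\sqrt{L/T})$. For a suitable $T=2^{(zk)^{O(1)}}$, the sum over all intervals and neurons is less than one. Some choice therefore makes $M'$ agree with $M$ for all $t$, and Theorem 4.2 applies. $\square$

## 6 NEURONS OF UNLIMITED PRECISION

We now ask whether some fixed output function, computed exactly, could make adjustable thresholds unnecessary. We will consider functions which are *definable*, with real parameters, in a fixed o-minimal expansion of the real field. By a theorem of Wilkie (1996), we may include everything built from arithmetic, exponentials, logarithms and comparisons.

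Let $m\ge0$, and let $\Gamma$ be a finite set of definable functions $\mathbf R\times\mathbf R^m\to\mathbf R$. In a *$\Gamma$-network*, neuron $g$ has state $\gamma_g(a_g,p_g)$. Here $\gamma_g\in\Gamma$, $a_g$ is the excitation plus a bias, and $p_g\in\mathbf R^m$ is an arbitrary list of parameters. Fixed output functions are the case $m=0$, for which we put $\rho(k,0)=\sqrt k$.

We need some standard facts (see van den Dries, 1998, Chapters 3, 6 and 7). Definability is preserved by first-order definitions, witnesses can be chosen definably, and definable functions of one variable have one-sided limits in $[-\infty,\infty]$. Cell decomposition has the following consequences, in which boxes are open and nonempty.

* **(a)** A definable set which contains no box is nowhere dense and has measure zero.
* **(b)** A definable function on a box is $C^1$ on a smaller box. If it is positive, it is therefore bounded away from zero on a smaller box.
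* **(c)** If a definable property of $(h,\varepsilon)$ holds, at each $h$ in a box, for all small $\varepsilon>0$, then it holds on $U\times(0,\varepsilon_0)$ for some smaller box $U$ and $\varepsilon_0>0$. A definable function on such a set is $C^1$ on a smaller set of the same form.
* **(d)** Every definable set is the union of a definable family of compact sets which increase as $\delta\to0$. (From each cell take the points of norm at most $1/\delta$ whose distance from the frontier of the cell is at least $\delta$.)

A *reading* of $(W,p)\in\mathbf R^{s\times D}\times\mathbf R^P$ is a function of the form

$$\phi(W,p)=\inf\{\psi(y)\mid(a,y,p)\in K,\ a=Wy\},$$

where $K\subseteq\mathbf R^s\times\mathbf R^D\times\mathbf R^P$ is definable and $\psi$ is linear. A reading may perform any definable computation, but it uses $W$ in only one matrix-vector product.

**Theorem 6.1 :** Let $\phi_J$, $J\in\{1,\dots,r\}^z$, be readings. Suppose that for every $h$ in some box in $\mathbf R^{z\times r}$ and every $\varepsilon>0$ there exists $(W,p)$ such that

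$$\Big|\phi_J(W,p)-\sum_{i=1}^zh_{i,j_i}\Big|\le\varepsilon\quad\text{for all }J.\tag{6}$$

Then

$$r\le e^3\big[(1+s/z)(1+D/z)+1+P/z\big].\tag{7}$$

**Proof:** Consider the monomials in $u\in\mathbf R^s$, $y\in\mathbf R^D$ and $w\in\mathbf R^P$ which have degree $t$ in $u$, degree $t$ in $y$ and degree $z-t$ in $w$, for some $0\le t\le z$. Let $\Delta$ be their number.

For $0<\alpha<1$, there are at most $\alpha^{-t}(1-\alpha)^{-N}$ monomials of degree $t$ in $N\ge1$ variables. Taking $\alpha=z/(N+z)$ bounds this by $e^z(1+N/z)^t$, a bound which also holds for $N=0$. Summing over $t$ shows that $\Delta$ is at most the $z$th power of the right-hand side of (7). It remains to prove that $r^z\le\Delta$.

For a definable family $F=(F_J)$ of functions of $h$, let $A_F(h)$ be the square matrix whose $(J,J')$ entry is

$$\prod_{i=1}^z\frac{\partial F_J}{\partial h_{i,j'_i}}(h).$$

Call $F$ *thin* if $A_F$ has rank at most $\Delta$ throughout every box on which $F$ is defined and $C^1$. For the family $F_J(h)=\sum_ih_{i,j_i}$, the matrix $A_F$ is the identity of order $r^z$. It is therefore enough to show that this family is thin. We do so in three steps.

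*Step 1: limits of thin families are thin.* Suppose that $F^\varepsilon(h)$ is definable in $(h,\varepsilon)$ and that each $F^\varepsilon$ is thin. Suppose also that at each $h$ in the domain of $F$, $F^\varepsilon(h)$ is defined for small $\varepsilon$ and tends to $F(h)$ as $\varepsilon\to0$. If $F$ is not thin, then there is a box $U$ on which $F$ is $C^1$ and $A_F$ has rank greater than $\Delta$. By (c) we may assume that $F^\varepsilon(h)$ is defined and $C^1$ on $U\times(0,\varepsilon_0)$.

Let $E$ be a component of $F^\varepsilon-F$, let $\partial$ be one of the partial derivatives in $h$, and let $\ell(h)=\lim_{\varepsilon\to0}\partial E$. Suppose that $\ell>0$ on a box. By (b), applied to $\min(\ell,1)$, and then (c), $\partial E$ exceeds a positive constant on a smaller box, uniformly for small $\varepsilon$. Then $E$ increases by at least a fixed amount along a fixed segment, although it tends to zero at both ends. This is impossible, and the case $\ell<0$ is symmetric. By (a), $\ell=0$ on a box.

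Repeating this for every component and derivative, we reach a box on which $A_{F^\varepsilon}\to A_F$ pointwise. A limit of matrices of rank at most $\Delta$ has rank at most $\Delta$, which contradicts the choice of $U$.

*Step 2: readings are thin.* Let $W(h)$ and $p(h)$ be definable, and suppose that $F_J(h)=\phi_J(W(h),p(h))$ is finite. Let $K_J$ and $\psi_J$ define $\phi_J$. Replace $K_J$ by the compact sets $K_{J,\delta}$ given by (d). The resulting readings are finite at each $h$ for small $\delta$, and they tend to $F_J(h)$. By Step 1 we may therefore assume that each $K_J$ is compact and nonempty.

For $\tau>0$ define

$$F_J^\tau(h)=\min_{(a,y,q)\in K_J}\Big(\psi_J(y)+\frac{\|W(h)y-a\|^2+\|p(h)-q\|^2}{\tau}\Big).$$

By compactness, $F^\tau_J(h)\to F_J(h)$ as $\tau\to0$ wherever the latter is finite. By Step 1 again, it suffices to show that $F^\tau$ is thin.

Take a box on which $F^\tau$ is $C^1$, and a point $h$ in it at which $W$ and $p$ are differentiable. Such points are dense by (b). Let $(a,y,q)$ attain the minimum for $J$ at $h$. With $(a,y,q)$ held fixed, the expression being minimized bounds $F_J^\tau$ from above and equals it at $h$. The two have the same gradient there, so

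$$\frac{\partial F^\tau_J}{\partial h_{i,j}}=u^{T}\frac{\partial W}{\partial h_{i,j}}\,y+w^{T}\frac{\partial p}{\partial h_{i,j}},\tag{8}$$

where $u=2(Wy-a)/\tau$ and $w=2(p-q)/\tau$. Only $(u,y,w)$ depends on $J$. Each column of $A_{F^\tau}(h)$ is thus a fixed linear combination of our $\Delta$ monomials, evaluated at one point $(u,y,w)$ for each row. The rank is at most $\Delta$ at $h$, and by continuity throughout the box.

*Step 3.* Choose $(W,p)$ in (6) as a definable function of $(h,\varepsilon)$. For each $\varepsilon$, the readings form a thin family by Step 2. They tend to $\sum_ih_{i,j_i}$, so that family is thin by Step 1. $\square$

Equation (8) extends the familiar fact that back-propagation expresses the gradient with respect to a weight matrix as an outer product (Rumelhart, Hinton & Williams, 1986). The penalty term makes it available for discontinuous networks.

**Theorem 6.2 :** Let $k\ge400$, and let $\Gamma$ be a finite set of definable output functions with $m$ parameters. For all thresholds $h_{i,j}\in(0,1)$, outside a nowhere dense set of measure zero, there is an $\varepsilon>0$ with the following property. Suppose that for all $J$ and $x\in[0,1]^z$, a $\Gamma$-network accepts if $x_i\ge h_{i,j_i}+\varepsilon$ for every $i$, and rejects if $x_i<h_{i,j_i}-\varepsilon$ for some $i$. Then its size is at least $cz\rho(k,m)$, where $c>0$ is an absolute constant.

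**Proof:** Fix the size $s$ and the functions $\gamma_1,\dots,\gamma_s\in\Gamma$. Let $K_J$ be the set of $(a,y,p)$ such that for some $x\in[0,1]^z$,

$$y=(1,x,J,\gamma_1(a_1,p_1),\dots,\gamma_s(a_s,p_s)),$$

and the last coordinate of $y$ is positive. Let $\psi_J(y)=\sum_ix_i$. If $W$ holds the biases and weights of a network and $p$ holds its parameters, then $\phi_J(W,p)$ is the infimum of $\sum_ix_i$ over the accepted $x$. For small $\varepsilon$, a network as in the statement therefore satisfies (6) with $z\varepsilon$ in place of $\varepsilon$.

Here $r=k-1$, $D\le s+3z$ and $P=sm$. With $\sigma=s/z$, inequality (7) implies that

$$k-1\le e^3[(\sigma+1)(\sigma+4)+1+\sigma m]\le e^3(4\sigma^2+\sigma m+8).$$

For $k\ge400$ this forces $\sigma\ge c\rho(k,m)$. For each smaller size and each choice of the $\gamma_g$, the set of $h$ for which (6) can be met for every $\varepsilon$ is definable, and by Theorem 6.1 it contains no box. There are finitely many such sets. By (a) their union is nowhere dense and has measure zero, and for each $h$ outside it a single $\varepsilon$ defeats all of the smaller networks. $\square$

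Thus no finite collection of fixed definable output functions is canonical for whole networks. On almost every comparison function, in the limit of high accuracy, such a collection saves at most a constant factor over binary neurons. Since the exceptional set is nowhere dense, the hard thresholds can be taken to be rational.

The method also applies to continuous output functions which are learned. Let $f_i$ be the piecewise linear function on $[0,1]$ with nodes $f_i(0)=0$ and $f_i(j/k)=h_{i,j}$ for $1\le j\le k$.

**Theorem 6.3 :** Let $k\ge400$, and let $\Gamma$ be a finite set of fixed definable output functions. For almost all $h$ there is an $\varepsilon>0$ such that every $\Gamma$-network whose last state is within $\varepsilon$ of $\sum_if_i(x_i)$ on $[0,1]^z$ has size $\Omega(z\sqrt k)$.

**Proof:** Repeat the proof of Theorem 6.2 with $r=k$ and $m=0$. In the definition of $K_J$, require $x=J/k$, omit the inputs $J$ and the acceptance condition, and let $\psi_J$ be the last state. Then $\phi_J$ is the output of the network at $J/k$, and (6) holds. $\square$

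This is tight for rectifiers with a linear output neuron, since a continuous piecewise linear function on $[0,1]$ with $k$ breakpoints is computed by two layers of $O(\sqrt k)$ rectifiers (Daubechies et al., 2022). The function $\sum_if_i(x_i)$ is a one-layer Kolmogorov–Arnold network with one output. Wang et al. (2024) studied the conversion of Kolmogorov–Arnold networks to conventional ones, and gave a lower bound when each layer is replaced by a single hidden layer. For this special case, Theorem 6.3 determines the order of the number of neurons when the depth is unrestricted.

## 7 CONCLUSION

In feedforward networks with unrestricted weights, a neuron with $k$ levels is worth $\Theta(\sqrt k)$ binary neurons in the worst case, and this rate does not fall as the network grows. The rounded sigmoid comes within a factor $O(\sqrt{\log k})$ of the worst case. For almost all thresholds, large $k$ and high accuracy, the same rate applies to exact analog neurons with fixed definable output functions.

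Our lower bounds require inputs which are either more precise than the neurons or very numerous. We have not determined the rate for polynomially many Boolean or $k$-ary inputs, nor for unit-weight simulations. The accuracy $\varepsilon$ in Section 6 depends on $h$ and $\Gamma$, and the proof gives no estimate for it.
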